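\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\relu}[1]{\big[#1\big]_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Training a Three-Node ReLU Network is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boob, Dey and Lan proved that it is NP-hard to decide whether a network with
two ReLU nodes in its first layer and one ReLU node in its second layer can fit
given data with labels in $\{0,1\}$. We give a short proof by a direct
reduction from set splitting. The proof uses a single property of the network:
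whatever its weights are, its zero set is a union of three convex sets. One
data point occupies one of these sets, and the other two become the two sides
of the splitting.
\end{abstract}

\begin{keyword}
NP-hardness \sep ReLU network \sep Set splitting \sep Convexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

A feedforward neural network alternates affine maps with a nonlinear activation
function. To train it is to choose the affine maps so that given inputs produce
given outputs. This paper concerns the smallest fully connected network in
which two nodes feed a third, and the question of whether it can fit its data
exactly.

\paragraph{Networks with threshold activation}
Blum and Rivest \cite{BR} showed that this question is NP-complete when all
three nodes are threshold functions. They reduce from set splitting,
representing each element by a unit vector and each set by the sum of its unit
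vectors. Megiddo \cite{Meg} proved NP-completeness of the closely related
problem of separating two point sets by two hyperplanes. DasGupta, Siegelmann
and Sontag \cite{DSS} carried the set splitting approach over to saturated
linear nodes followed by a threshold node, by describing the possible decision
regions.

\paragraph{Networks with ReLU activation}
Boob, Dey and Lan \cite{BDL} proved NP-hardness when all three nodes apply the
ReLU function $[t]_+=\max(t,0)$. They start from Megiddo's problem and add two
dimensions and a gadget of 18 points. Most of their argument, which comprises
four lemmas and three propositions, goes into showing that the gadget forces
both second-layer weights to be negative and switches off both first-layer
nodes at every point labeled~$1$.

\paragraph{Related literature}
The closest short proof we know is the reduction from 3SAT of Manurangsi and
Reichman \cite[Theorem 6]{MR}. It treats a sum of two ReLUs with no ReLU at the
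output, and it uses the labels $0$, $1$ and $4$. That manuscript mentions
hardness for the network of \cite{BDL} as a corollary. However, the paper of
Goel, Klivans, Manurangsi and Reichman \cite{GKMR}, which subsumes it, states
that because of the output ReLU neither hardness result implies the other.
Further hardness results for a linear output appear in \cite{BJW,GKMR,FH}.
Myrisiotis \cite{Myr} gives algorithms and conditional lower bounds for
networks with a ReLU output when the whole architecture, including the input
dimension, is fixed.

\paragraph{Main contributions}
\begin{itemize}
\item A short proof. We prove the theorem of \cite{BDL} as it is stated there,
with labels in $\{0,1\}$ and unrestricted real weights and biases. The proof
never determines the sign or the size of a weight of the unknown network, so
it needs no forcing gadget and has no degenerate cases. It does not use
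Megiddo's theorem. Its only outside ingredient is the NP-completeness of set
splitting.
\item Consequences. The same data show hardness of fitting with error below
$1/2$. Combined with a known theorem on hypergraph coloring, they also show
hardness for every fixed number $k\ge2$ of first-layer nodes.
\end{itemize}
Our encoding of elements and sets is a rescaling of the one in \cite{BR}. The
device of adding one vertex to use up one color is folklore in graph coloring.
What we add is the cover of the zero set by three convex sets
(Lemma~\ref{lem:convex}), and data that use up one of the three while still
admitting an exact fit (Lemma~\ref{lem:forward}).

\section{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$,
and $\zero$ is the origin. Following \cite{BDL}, a \emph{2-ReLU NN} is a
function
\begin{equation}\label{eq:net}
F(x)=\relu{w_0+w_1[a_1(x)]_+ + w_2[a_2(x)]_+},
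\end{equation}
where $a_1,a_2:\R^d\to\R$ are affine and $w_0,w_1,w_2\in\R$. A
\emph{$k$-ReLU NN} has $k$ terms $w_m[a_m(x)]_+$ in place of two. A
\emph{$(2,j)$-ReLU NN} has $j$ outputs of the form \eqref{eq:net}, which share
$a_1,a_2$ and have separate weights $w_0,w_1,w_2$.

\begin{definition}[Training problem]
The input is a dimension $d$ and a finite list of pairs
$(x,y)\in\mathbb{Q}^d\times\{0,1\}$. The question is whether some network $F$
of the given architecture \emph{fits} the data, that is, satisfies $F(x)=y$ for
every pair. For a network with $j$ outputs, the labels lie in $\{0,1\}^j$.
\end{definition}

\section{Main Results}

\begin{theorem}[Boob, Dey and Lan \cite{BDL}]\label{thm:main}
The training problem for 2-ReLU NN is NP-hard.
\end{theorem}

Section~\ref{sec:proof} contains the entire proof. The three statements below
are by-products and are proved in the appendix. The first of them also appears
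in \cite{BDL}.

\begin{corollary}\label{cor:outputs}
For each $j\ge1$, the training problem for $(2,j)$-ReLU NN is NP-hard.
\end{corollary}

\begin{corollary}\label{cor:gap}
It is NP-hard to distinguish data that some 2-ReLU NN fits from data on which
every 2-ReLU NN has $|F(x)-y|\ge 1/2$ for at least one pair $(x,y)$.
\end{corollary}

Unlike the results above, the last statement relies on a deep theorem, due to
Dinur, Regev and Smyth \cite{DRS}.

\begin{proposition}\label{prop:k}
For each fixed $k\ge2$, the training problem for $k$-ReLU NN is NP-hard.
\end{proposition}

\section{NP-hardness of Training 2-ReLU NN}\label{sec:proof}

We reduce from the following problem.

\begin{definition}[Set splitting]
Given a list $\mathcal T$ of triples $(p,q,r)\in[n]^3$, decide whether
$\mathcal T$ has a \emph{splitting}: a partition of $[n]$ into sets $A$ and $B$
such that every triple has an entry in $A$ and an entry in $B$.
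\end{definition}

Entries of a triple may repeat, so this is set splitting for sets of at most
three elements, which is NP-complete \cite{Lov}, \cite[Problem SP4]{GJ}.

\subsection{Reduction}

Given $\mathcal T$, form the following data in $\R^n$, where $i$ ranges over
$[n]$ and $(p,q,r)$ over $\mathcal T$:
\begin{equation}\label{eq:data}
\begin{array}{llll}
\text{label } 0: & \zero & \text{and} & 6e_i,\\[2pt]
\text{label } 1: & e_i   & \text{and} & 2(e_p+e_q+e_r).
\end{array}
\end{equation}

\begin{lemma}\label{lem:forward}
If $\mathcal T$ has a splitting, then some 2-ReLU NN fits the data
\eqref{eq:data}.
\end{lemma}

\begin{proof}
Let $A,B$ be a splitting. Put $s=\sum_{i\in A}x_i$ and $t=\sum_{i\in B}x_i$,
and let
\[
F(x)=\relu{6-[3+2s-3t]_+-[3+2t-3s]_+}.
\]
This expression is symmetric in $s$ and $t$. Up to exchanging them, its values
on the data are
\[
\begin{array}{c|c|c|c|c}
x & (s,t) & 3+2s-3t & 3+2t-3s & F(x)\\ \hline
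\zero          & (0,0) & 3  & 3   & 0\\
6e_i           & (6,0) & 15 & -15 & 0\\
e_i            & (1,0) & 5  & 0   & 1\\
2(e_p+e_q+e_r) & (4,2) & 5  & -5  & 1
\end{array}
\]
The last row holds because each triple has two entries on one side and one on
the other.
\end{proof}

\subsubsection{The Zero Set of the Network}

\begin{lemma}\label{lem:convex}
The zero set of any 2-ReLU NN is a union of three convex sets, some of which
may be empty.
\end{lemma}

\begin{proof}
Intersect the zero set with the regions $\{a_1\le0\}$, $\{a_2\le0\}$ and
$\{a_1\ge0,\ a_2\ge0\}$, which are convex and cover the space. On the first
region, $F(x)=0$ means $w_0+w_2[a_2(x)]_+\le0$. Since
$u\mapsto w_0+w_2[u]_+$ is monotone, this says that $a_2(x)$ lies in a certain
interval (possibly empty or unbounded), which is a convex condition on $x$. The
second region is symmetric. On the third, $F(x)=0$ is the linear inequality
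$w_0+w_1a_1(x)+w_2a_2(x)\le0$.
\end{proof}

\subsubsection{From the Zero Set to a Splitting}

\begin{lemma}\label{lem:reverse}
If a 2-ReLU NN is zero at the points of \eqref{eq:data} labeled $0$ and nonzero
at those labeled $1$, then $\mathcal T$ has a splitting.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:convex}, the zero set is a union of convex sets
$Z_0,Z_1,Z_2$. Number them so that $\zero\in Z_0$. No point $6e_i$ lies in
$Z_0$, because the segment from $\zero$ to $6e_i$ contains $e_i$, which is
labeled $1$. So every $6e_i$ lies in $Z_1$ or $Z_2$. For
$(p,q,r)\in\mathcal T$, neither set contains all of $6e_p,6e_q,6e_r$, because
their average $2(e_p+e_q+e_r)$ is labeled $1$. Hence
$A=\{i:6e_i\in Z_1\}$ and $B=[n]\setminus A$ form a splitting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The data \eqref{eq:data} can be written down in polynomial time. By
Lemmas~\ref{lem:forward} and~\ref{lem:reverse}, some 2-ReLU NN fits them if and
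only if $\mathcal T$ has a splitting.
\end{proof}

\section{Discussion}

The hard instances have at most $2n+|\mathcal T|+1$ points. Each point has at
most three nonzero coordinates, all of them integers between $1$ and $6$, so
the problem is strongly NP-hard even on sparse data. The reduction of
\cite{BDL} has one feature that ours lacks: it raises the dimension of a
separability instance by only two, and so it also gives W[1]-hardness in the
dimension, as noted in \cite{FH}.

Boob, Dey and Lan asked about first layers with more than two nodes.
Proposition~\ref{prop:k} gives hardness for every fixed width, but through the
hardness of approximate coloring. It would be good to have an argument for
general $k$ that is as elementary as Section~\ref{sec:proof}.

\appendix

\section{Proofs of the Remaining Results}

\subsection{Proof of Corollary~\ref{cor:outputs}}

Replace each label $y$ in \eqref{eq:data} by $(y,\dots,y)\in\{0,1\}^j$. A
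2-ReLU NN that fits the old data gives a fit of the new data when its output
node is copied $j$ times. Conversely, the first output of a fit of the new data
is a 2-ReLU NN that fits the old data. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

If $\mathcal T$ has a splitting, Lemma~\ref{lem:forward} gives an exact fit.
Conversely, suppose that a 2-ReLU NN $F$ has $|F(x)-y|<1/2$ on all the data
\eqref{eq:data}. Lowering $w_0$ by $1/2$ turns $F$ into $[F-1/2]_+$, which is
zero at the points labeled $0$ and positive at those labeled $1$. By
Lemma~\ref{lem:reverse}, $\mathcal T$ has a splitting. \qed

\subsection{Proof of Proposition~\ref{prop:k}}

Call $\mathcal T$ \emph{$c$-colorable} if $[n]$ can be colored with $c$ colors
so that no triple is monochromatic. Dinur, Regev and Smyth \cite{DRS} proved
that, for every constant $c\ge2$, it is NP-hard to distinguish lists of triples
that are 2-colorable from lists that are not $c$-colorable. We apply this with
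$c=2^k$, much as Alekhnovich et al.\ \cite{ABFKP} apply it to intersections of
halfspaces.

If $\mathcal T$ is 2-colorable, the network of Lemma~\ref{lem:forward}, with
$w_3=\dots=w_k=0$, fits the data \eqref{eq:data}. Conversely, suppose that a
$k$-ReLU NN fits them. Its zero set is the union, over $U\subseteq[k]$, of the
polyhedra
\[
Z_U=\Big\{x:\ a_m(x)\ge0\ \ (m\in U),\quad a_m(x)\le0\ \ (m\notin U),\quad
w_0+\sum_{m\in U}w_ma_m(x)\le0\Big\}.
\]
Color each $i$ by some $U$ with $6e_i\in Z_U$. A monochromatic triple $(p,q,r)$
would put the point $2(e_p+e_q+e_r)$, which is labeled $1$, in the zero set.
So $\mathcal T$ is $2^k$-colorable. \qed

\end{document}
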